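# A Short Proof of Rapid Convergence of Informed Importance Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Informed importance tempering (IIT) is a rejection-free sampler for discrete state spaces. Zhou and Smith (2022) bounded its spectral gap for unimodal targets by a weighted canonical path argument. We prove their theorem without paths. Composition with the map that moves each state to a much more probable neighbor is a strict contraction of $L^2(\pi)$, and the gap bound then follows from the triangle inequality. The constant improves by a factor of more than two, and one estimate covers every non-decreasing balancing function. The same argument gives their bounds for targets concentrating on a set, with no Markov chain decomposition theorem.

## 1 INTRODUCTION

Informed Markov chain Monte Carlo methods evaluate the target $\pi$ near the current state and favor moves to probable states (Zanella and Roberts, 2019; Zanella, 2020). The IIT sampler of Zhou and Smith (2022) accepts every such move and removes the bias by importance weighting. Their main result, Theorem 1 of that paper, bounds the spectral gap associated with IIT when every state $x$ other than the mode has a much more probable neighbor $\mathsf T(x)$.

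Their proof joins every pair of states by a path in the tree defined by $\mathsf T$ and assigns to each edge a length given by a tuned power of $\pi$. It then estimates path lengths and edge congestion by geometric series and applies a weighted path theorem (Saloff-Coste, 1997). Path arguments were also used under unimodal conditions by Yang et al. (2016) and Zhou and Chang (2023). Chang and Zhou (2024) treat Metropolis–Hastings samplers by multicommodity flows and drift conditions.

In this article we apply $\mathsf T$ only once. The states sent to $y$ have total mass at most $\rho\,\pi(y)$ for some $\rho<1$. Hence, for any function $g$ vanishing at the mode, the $L^2(\pi)$ norm satisfies
$$\|g\|\le\|g-g\circ\mathsf T\|+\|g\circ\mathsf T\|\le\|g-g\circ\mathsf T\|+\sqrt\rho\,\|g\|.$$
Moving the last term to the left gives the required Poincaré inequality. The only outside fact needed for the main theorem is the variational formula for the spectral gap.

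Section 2 fixes the notation, Section 3 states the bounds, and Section 4 discusses related work. The proofs are in the supplement, where A.1–A.3 form the complete proof of the main theorem.

## 2 INFORMED IMPORTANCE TEMPERING

### 2.1 Notation and Problem Setup

Let $\pi$ be a strictly positive probability distribution on a finite set $\mathcal X$ with at least two elements, and write $\|g\|^2=\sum_x\pi(x)g(x)^2$. Each $x$ has a neighborhood $\mathcal N(x)\subset\mathcal X\setminus\{x\}$. The neighborhood relation is symmetric and makes $\mathcal X$ a connected graph.

A function $h\colon(0,\infty)\to(0,\infty)$ is *balancing* if $h(u)=u\,h(1/u)$ for all $u$ (Zanella, 2020). This condition makes
$$I_h(x,y)=\pi(x)\,h\big(\pi(y)/\pi(x)\big)$$
symmetric in $x$ and $y$. The three main examples are
$$h_{+1}(u)=1+u,\qquad h_{\wedge1}(u)=1\wedge u,\qquad h_{0.5}(u)=\sqrt u.$$

### 2.2 Algorithm

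Fix a balancing function $h$ and define
$$Z_h(x)=\sum_{y\in\mathcal N(x)}h\big(\pi(y)/\pi(x)\big),\qquad \bar Z=\mathbb E_\pi[Z_h]=\sum_x\sum_{y\in\mathcal N(x)}I_h(x,y).$$
IIT moves from $x$ to $y\in\mathcal N(x)$ with probability $K_h(x,y)=h(\pi(y)/\pi(x))/Z_h(x)$. By the symmetry of $I_h$, this chain is reversible with respect to $\pi Z_h/\bar Z$. A sample $x$ therefore receives the importance weight $\omega(x)=\bar Z/Z_h(x)$.

### 2.3 Measuring Rates of Convergence

The convergence rate of IIT is measured by the spectral gap of the rate matrix $Q_h$ with off-diagonal entries
$$Q_h(x,y)=\frac{K_h(x,y)}{\omega(x)}=\frac{h(\pi(y)/\pi(x))}{\bar Z}\,\mathbf 1_{\mathcal N(x)}(y).\tag{1}$$
It is irreducible and reversible with respect to $\pi$. Its gap controls the asymptotic variance of IIT estimators (Zanella and Roberts, 2019; Zhou and Smith, 2022).

For any irreducible, $\pi$-reversible rate matrix $Q$, the gap is the smallest nonzero eigenvalue of $-Q$. The Rayleigh–Ritz formula gives
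$$\mathrm{Gap}(Q)=\min_{f\text{ non-constant}}\frac{\mathcal E(f)}{\mathrm{Var}_\pi(f)},\qquad \mathcal E(f)=\sum_{\{x,y\}}\pi(x)Q(x,y)\{f(x)-f(y)\}^2,\tag{2}$$
where the sum is over unordered pairs of distinct states. A transition matrix $P$ is covered by taking $Q=P-I$.

## 3 SPECTRAL GAP BOUNDS

Throughout, $p>1$ and $\nu>\alpha>0$. We abbreviate
$$D=p^\alpha,\qquad R=p^\nu,\qquad \rho=D/R<1,\qquad \kappa_*=(1-\sqrt\rho)^2,\qquad \kappa=\tfrac12(1-\sqrt\rho)^3.$$
Here $\kappa$ is the constant $\kappa(p,\alpha,\nu)$ of Zhou and Smith (2022). Note that $\kappa_*>2\kappa$.

### 3.1 Results for Unimodal Targets

The following condition is their Assumption 1.

**Assumption 1.** Every neighborhood has at most $D$ elements. There is a state $x^*$ such that each $x\ne x^*$ has a neighbor $\mathsf T(x)$ with $\pi(\mathsf T(x))\ge R\,\pi(x)$.

We state the key inequality for a general set $S$ of exceptional states, since the proof is the same. Assumption 1 is the case $S=\{x^*\}$.

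**Lemma 1.** *Suppose every neighborhood has at most $D$ elements, and each $x\notin S$ has a neighbor $\mathsf T(x)$ with $\pi(\mathsf T(x))\ge R\,\pi(x)$. Then $\pi(\mathcal X\setminus S)\le\rho$, and every $g\colon\mathcal X\to\mathbb R$ satisfies*
$$\kappa_*\|g\|^2\le\sum_{x\in S}\pi(x)g(x)^2+\sum_{x\notin S}\pi(x)\{g(x)-g(\mathsf T(x))\}^2.\tag{3}$$

**Lemma 2.** *Under Assumption 1, every irreducible, $\pi$-reversible rate matrix $Q$ satisfies*
$$\mathrm{Gap}(Q)\ge\kappa_*\min_{x\ne x^*}Q(x,\mathsf T(x)).$$

**Remark 1.** The two proofs use only that $\pi$ increases along $\mathsf T$ and that the states sent to $y$ have mass at most $\rho\,\pi(y)$. Under these two conditions, $\kappa_*$ is optimal. Indeed, take $\pi(k)\propto\rho^k$ on $\{0,\dots,n\}$, with $\mathsf T(k)=k-1$, downward rate $1$ and upward rate $\rho$. Then $-Q$ acts on the increments $f(k)-f(k-1)$ as the $n\times n$ tridiagonal Toeplitz matrix with entries $(-1,\,1+\rho,\,-\rho)$. Its smallest eigenvalue tends to $1+\rho-2\sqrt\rho=\kappa_*$ as $n\to\infty$.

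**Theorem 1.** *Suppose Assumption 1 holds. Let $h$ be a non-decreasing balancing function, and put $\theta=D\,h(1)/h(R)$. Then*
$$\mathrm{Gap}(Q_h)\ \ge\ \kappa_*\frac{h(p^\nu)}{\mathbb E_\pi[Z_h]}\ \ge\ \frac{\kappa_*}{2\rho(1+\theta)}.\tag{4}$$
*In particular, $\mathrm{Gap}(Q_h)\ge\kappa\,h(p^\nu)/\mathbb E_\pi[Z_h]$, and*
$$\frac{2\,\mathrm{Gap}(Q_h)}{\kappa}\ \ge\ \begin{cases}p^{\nu-\alpha},&h=h_{+1},\\ p^{\nu-2\alpha},&h=h_{\wedge1},\\ p^{\nu/2}/(p^{2\alpha-\nu}+p^{\alpha-\nu/2}),&h=h_{0.5}.\end{cases}\tag{5}$$

The last sentence is exactly Theorem 1 of Zhou and Smith (2022). They estimate $\mathbb E_\pi[Z_h]$ separately for the three choices of $h$. Here all three cases come from the single bound (4), which depends on $h$ only through $h(R)/h(1)$.

### 3.2 Results for Targets Concentrating on a Set

This subsection is not needed for Theorem 1. It shows that Lemma 1 also handles a set of comparable modes.

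**Assumption 2.** The hypotheses of Lemma 1 hold for a set $S$ with $M=|S|\ge2$, and $\pi(x)\le B\,\pi(y)$ for all $x,y\in S$.

**Theorem 2.** *Suppose Assumption 2 holds with $B=1$, and $S$ induces a connected subgraph. For every non-decreasing balancing function $h$,*
$$\mathrm{Gap}(Q_h)\ge\frac{\kappa_*\,h(1)}{(M-1)^2\,\bar Z}.$$
*Moreover, $\bar Z$ is at most $2D$ for $h_{+1}$, at most $2D\rho+M-1$ for $h_{\wedge1}$, and at most $D\rho+2D/\sqrt R+M-1$ for $h_{0.5}$.*

This implies Theorem 2 of Zhou and Smith (2022), which has $\kappa$ in place of $\kappa_*$ and $3(M\rho+1)M(M-1)$ in place of $(M-1)^2$.

When $S$ is not connected, we follow them in using the trace chain. Let $b=2\max_x|Q_h(x,x)|$ and $P=I+Q_h/b$. For $x,y\in S$, let $P^*(x,y)$ be the probability that the $P$-chain started at $x$ is at $y$ when it next visits $S$. Let $\tau_{\rm mix}$ be the worst-case time for $e^{tQ_h}(x,\cdot)$ to come within $1/4$ of $\pi$ in total variation, and let $\pi_{\min}=\min_x\pi(x)$.

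**Theorem 3.** *Suppose Assumption 2 holds and $h$ is a non-decreasing balancing function. Suppose that, for some $\delta>0$, the pairs with $P^*(x,y)\ge\delta/b$ form a connected graph on $S$. Put $A=B(M-1)^2/\delta$ and $q=h(R)/\bar Z$. Then*
$$\mathrm{Gap}(Q_h)\ge\frac{\kappa_*}{A+1/q},\qquad \tau_{\rm mix}\le\frac1{\kappa_*}\left\{A\log\Big(4\sqrt{\tfrac{BM}{1-\rho}}\Big)+\frac1q\log\frac{32}{\pi_{\min}}\right\}.$$

For $\rho\le1/4$, it follows that both $\mathrm{Gap}(Q_h)$ and $1/\tau_{\rm mix}$ are at least a universal constant times
$$\min\left\{\frac{\delta}{BM^2\log(4BM)},\ \frac{\kappa\,h(p^\nu)}{\bar Z\log(8M/\pi_{\min})}\right\}.$$
This is the lower bound in their Theorem 3, with a factor $M$ removed from the second denominator.

## 4 DISCUSSION

### 4.1 Other Related Works

The ingredients of Lemma 1 are classical. The operator in its proof is unitarily equivalent to a weighted shift on a directed forest, and our norm estimate is the standard one for such shifts; see Jabłoński et al. (2012). Bounding $I-U$ from below when $\|U\|<1$ is the familiar estimate behind the Neumann series. Our contribution is to observe that these two facts replace the path analysis of Zhou and Smith (2022). The framework, the assumptions and the form of the theorems are theirs.

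For $S=\{x^*\}$, inequality (3) is a discrete Hardy inequality on a tree. General criteria for such inequalities are given by Evans et al. (1995) and López-García and Ojea (2021). Chatterjee et al. (2022) apply Hardy inequalities on trees to spectral gaps.

A closely related Poincaré inequality is due to López-García and Rodriguez (2025), who assume that the mass of each subtree is comparable to the mass of its root. That condition is weaker than ours. Their proof uses duality, a decomposition of functions and interpolation, and their constant depends on the maximum degree.

### 4.2 Concluding Remarks

Zhou and Smith (2022) derive their bound for a set of modes from the decomposition theorem of Jerrum et al. (2004). Their mixing time bound uses Chernoff estimates and a hitting time characterization of mixing. With Lemma 1, none of these tools is needed.

Their fourth theorem, on decomposable targets, applies the path bound to a projected chain. By Remark 1, Lemma 2 can be substituted at that step. We do not simplify the decomposition step of that proof.

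# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

Define $Ug(x)=g(\mathsf T(x))$ for $x\notin S$, and $Ug(x)=0$ for $x\in S$. If $\mathsf T(x)=y$, then $x$ is one of at most $D$ neighbors of $y$, and $\pi(x)\le\pi(y)/R$. Therefore
$$\|Ug\|^2=\sum_y g(y)^2\sum_{x\notin S:\ \mathsf T(x)=y}\pi(x)\ \le\ \rho\,\|g\|^2.$$
Taking $g\equiv1$ gives $\pi(\mathcal X\setminus S)\le\rho$. For general $g$, the triangle inequality gives $(1-\sqrt\rho)\|g\|\le\|g-Ug\|$, and squaring yields (3). ∎

### A.2 Proof of Lemma 2

Let $q=\min_{x\ne x^*}Q(x,\mathsf T(x))$. The unordered pairs $\{x,\mathsf T(x)\}$ are distinct, because $x$ is the less probable member of its pair. Applying (3) with $S=\{x^*\}$ and $g=f-f(x^*)$, we obtain
$$q\,\kappa_*\mathrm{Var}_\pi(f)\le q\,\kappa_*\|g\|^2\le q\sum_{x\ne x^*}\pi(x)\{f(x)-f(\mathsf T(x))\}^2\le\mathcal E(f).$$
The claim follows from (2). ∎

### A.3 Proof of Theorem 1

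By (1) and monotonicity, $Q_h(x,\mathsf T(x))\ge h(R)/\bar Z$. Lemma 2 then gives the first inequality in (4).

Since $I_h$ is symmetric, $\bar Z$ is at most twice the sum of $I_h(x,y)$ over ordered pairs of neighbors with $\pi(y)\le\pi(x)$. We split this sum in two.

- If $x\ne x^*$, then $I_h(x,y)\le h(1)\pi(x)$. By Lemma 1, these terms total at most $D\,h(1)\rho$.
- If $x=x^*$, then $\pi(y)\le\pi(\mathsf T(y))/R\le\pi(x^*)/R$, because no state other than $x^*$ can maximize $\pi$. Hence $I_h(x^*,y)\le h(1/R)=h(R)/R$, and these terms total at most $\rho\,h(R)$.

Thus $\bar Z\le2\rho\,h(R)(1+\theta)$, which completes (4).

Since $\kappa_*=2\kappa/(1-\sqrt\rho)$, inequality (4) gives
$$\frac{2\,\mathrm{Gap}(Q_h)}{\kappa}\ge\frac{2}{\rho(1-\sqrt\rho)(1+\theta)}.$$
The three cases of (5) follow by substitution.

- For $h_{+1}$, we have $\theta\le2\rho$, so $(1-\sqrt\rho)(1+\theta)\le1+2\rho-\sqrt\rho\le2$. The right side is at least $1/\rho=p^{\nu-\alpha}$.
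- For $h_{\wedge1}$, we have $1+\theta=1+D\le2D$. The right side is at least $1/(\rho D)=p^{\nu-2\alpha}$.
- For $h_{0.5}$, we have $\theta=D/\sqrt R$. The right side is at least $1/\{\rho(1+\theta)\}=\sqrt R/(D^2/R+D/\sqrt R)$. ∎

### A.4 Proof of Theorem 2

Fix $x_0\in S$ and let $g=f-f(x_0)$. In any connected graph $G$ on $S$, each of the other $M-1$ vertices is joined to $x_0$ by a simple path with at most $M-1$ edges. The Cauchy–Schwarz inequality therefore gives
$$\sum_{x\in S}\pi(x)g(x)^2\le(M-1)^2\,\max_{x\in S}\pi(x)\sum_{\{y,z\}\in G}\{f(y)-f(z)\}^2.\tag{6}$$

Let $G$ be the induced neighborhood graph on $S$, where $\pi$ is now constant. The edges of $G$ and the pairs $\{x,\mathsf T(x)\}$, $x\notin S$, are all distinct. The rates $Q_h(y,z)$ along $G$ and the rates $Q_h(x,\mathsf T(x))$ are all at least $h(1)/\bar Z$. Hence (3) and (6) give
$$\kappa_*\mathrm{Var}_\pi(f)\le(M-1)^2\,\bar Z\,\mathcal E(f)/h(1),$$
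which is the gap bound.

The bounds on $\bar Z$ are computed as in Zhou and Smith (2022). For $h_{+1}$, we have $I_h(x,y)=\pi(x)+\pi(y)$, so $\bar Z\le2D$. For the other two functions, ordered pairs within $S$ contribute at most $M(M-1)/M=M-1$. It remains to bound the other pairs.

- For $h_{\wedge1}$, they contribute at most $2D\,\pi(\mathcal X\setminus S)\le2D\rho$.
- For $h_{0.5}$, pairs with both ends outside $S$ contribute at most $D\rho$, since $\sqrt{uv}\le(u+v)/2$. Mixed pairs contribute at most $2D/\sqrt R$, since $\pi$ is maximal on $S$ and so $\pi(y)\le\pi(x)/R$ for $x\in S$, $y\notin S$. ∎

### A.5 Proof of Theorem 3

*Spectral gap.* Reversing excursions shows that $\pi(x)P^*(x,y)$ is symmetric. We use the classical Dirichlet principle
$$\sum_{\{x,y\}\subset S}\pi(x)\,bP^*(x,y)\{f(x)-f(y)\}^2\le\mathcal E(f).\tag{7}$$
To verify it, let $F(x)$ be the expected value of $f$ at the first visit to $S$ from $x$, so that $F=f$ on $S$. Then $Q_hF=0$ off $S$, and $Q_hF=b(P^*-I)f$ on $S$. Hence $\mathcal E(F)=-\langle F,Q_hF\rangle_\pi$ equals the left side of (7). Also $\langle f-F,Q_hF\rangle_\pi=0$, so $\mathcal E(f)=\mathcal E(F)+\mathcal E(f-F)\ge\mathcal E(F)$.

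Let $m=\min_{x\in S}\pi(x)$, and let $G$ be the graph in the theorem. Each edge of $G$ has weight at least $m\delta$ in (7). By (6), the first sum in (3), with $g=f-f(x_0)$, is at most $A\,\mathcal E(f)$. As in A.2, the second sum is at most $\mathcal E(f)/q$. This proves the gap bound.

*Mixing time.* Let $\tau$ be the hitting time of $S$ for the chain $Q_h$. Let $Q^0$ be the principal submatrix of $Q_h$ indexed by $\mathcal X\setminus S$. For $g$ vanishing on $S$, inequality (3) gives
$$-\langle g,Q^0g\rangle_\pi=\mathcal E(g)\ge\kappa_*q\|g\|^2.$$
Since $Q^0$ is self-adjoint, every $x\notin S$ satisfies
$$\sqrt{\pi(x)}\;\mathbb P_x(\tau>t)\le\|e^{tQ^0}\mathbf 1\|\le e^{-\kappa_*qt}.$$
Thus $\mathbb P_x(\tau>t_1)\le1/8$ for all $x$, where $t_1=(\kappa_*q)^{-1}\log(8/\sqrt{\pi_{\min}})$.

For $y\in S$, we use the standard $L^2$ bound (Saloff-Coste, 1997, Chapter 2),
$$\|e^{tQ_h}(y,\cdot)-\pi\|_{\rm TV}\le\tfrac12\,\pi(y)^{-1/2}e^{-t\,\mathrm{Gap}(Q_h)}.$$
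The right side is at most $1/8$ for all $t\ge t_2=\kappa_*^{-1}(A+1/q)\log(4/\sqrt m)$. The strong Markov property at $\tau$ now gives $\tau_{\rm mix}\le t_1+t_2$.

Finally, $m\ge\pi_{\min}$, and Lemma 1 gives $m\ge\pi(S)/(BM)\ge(1-\rho)/(BM)$. Using the first bound in the $1/q$ term of $t_2$ and the second in the $A$ term yields the claim. ∎
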